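# Tight Bounds on the Number of Nominal Solves in Distributionally Robust MNL Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to a non-robust multinomial logit (MNL) solver are needed to find an $\varepsilon$-optimal distributionally robust assortment of at most $K$ out of $N$ items. The algorithm may pass arbitrary revenues to the solver, and it learns attraction values only from the answers. For $K\ge2$ and radius $\delta\le1/2$, the deterministic complexity is, up to universal constants, the smaller of $N/K$ and

- $\delta/\varepsilon$ for total variation (TV),
- $\delta^{1/4}/\sqrt\varepsilon+\sqrt{\delta/\varepsilon}\,\log(1+\delta/\varepsilon)$ for Kullback–Leibler (KL),
- $\delta^{1/4}/\sqrt\varepsilon$ for chi-square ($\chi^2$).

Randomization saves at most a factor $O(K)$. In particular, no correct reduction matches the $O(\log(1/\varepsilon))$ calls of the golden-section method of Zhang, Han and Zhou (2026). At a fixed small radius, we also find the complexity up to logarithms for the Hellinger and Jensen–Shannon divergences, and for a family that realizes every exponent of $1/\varepsilon$ between $1/2$ and $1$. These intermediate exponents and the KL logarithm are obtained with unbounded attraction values.

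## 1. Introduction

Cardinality-constrained assortment optimization under the MNL model has fast exact solvers (Rusmevichientong et al., 2010). Distributionally robust assortment optimization (DRAO) replaces the expected revenue by its minimum over a divergence ball around the MNL choice distribution. The natural way to solve DRAO is to call an existing solver repeatedly with modified revenues.

Zhang et al. (2026) give two such reductions. For TV, they solve the problem exactly with $N$ calls. For $\chi^2$, they run golden-section search on a dual variable, which takes $O(\log(1/\varepsilon))$ calls. The second guarantee needs a unimodal dual envelope. They report that unimodality fails on up to 10% of their random instances, and they suggest grid search as a fallback.

This leaves several questions open. Can the logarithmic count be kept without unimodality? Can TV be solved with far fewer calls? Do the divergences really differ in difficulty? We answer these questions for all reductions that see the attraction values through the solver, including those whose queries have nothing to do with duality.

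| Divergence | Zhang et al. (2026) | This work |
|---|---|---|
| TV | $N$, exact | $\Theta(\delta/\varepsilon)$ |
| KL | does not use the solver | $\Theta\big(\delta^{1/4}/\sqrt\varepsilon+\sqrt{\delta/\varepsilon}\log(1+\delta/\varepsilon)\big)$ |
| $\chi^2$ | $O(\log(1/\varepsilon))$ if unimodal | $\Theta(\delta^{1/4}/\sqrt\varepsilon)$ |
| Hellinger, Jensen–Shannon | – | $\tilde\Theta(\varepsilon^{-1/2})$ |
| $f_\gamma$ of Theorem 4.4, $0<\gamma\le1$ | – | $\tilde\Theta(\varepsilon^{-1/(1+\gamma)})$ |

*Table 1.* Deterministic numbers of calls for $K\ge2$. Entries in the last column are capped at $N/K$ and omit an additive constant. The first three rows assume $\delta\le1/2$. The last two assume a fixed $\delta<f(0)$.

### 1.1. Our Contributions

**Matching Bounds for TV, KL and Chi-square.** We determine the number of calls in all of $N,K,\delta,\varepsilon$, for $K\ge2$ and $\delta\le1/2$ (Theorem 4.2). The three divergences have three different complexities. For fixed $K$, the $N$ calls of the exact TV algorithm are optimal. For $\chi^2$, the true count is exponentially larger than that of golden-section search.

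**The Range of Exponents.** For every divergence, $\lceil1/\varepsilon\rceil$ calls suffice, so TV is as hard as any (Theorem 4.3). Within a class of smooth divergences, the exponent depends on how the generator grows, and KL lies where the exponent starts to exceed $1/2$ (Theorem 4.4). The algorithm behind this result does not need a univariate dual.

### 1.2. Related Works

**Robust Assortment Optimization.** Jin et al. (2022) introduced the KL model. Lu et al. (2026) give an $\tilde O(N^2)$ algorithm for it, as well as statistical lower bounds. Their algorithm reads all attraction values directly, so our bounds do not apply to it. We know of no earlier lower bound on the number of nominal solves in DRAO.

**Reductions to Nominal Problems.** Reductions of robust problems to nominal ones include those of Bertsimas & Sim (2003), Nikolova (2010) and Ben-Tal et al. (2015). The rate $\varepsilon^{-1/2}$ is familiar from the approximation of convex curves (Dudley, 1974) and from geometric coresets (Agarwal et al., 2004). Our packings resemble the hiding sets of Kaibel & Weltge (2015), and our randomized instances follow the pattern of set disjointness (Kalyanasundaram & Schnitger, 1992).

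**Notations.** We write $[r]$ for the unit point mass at $r$ and $a_+=\max\{a,0\}$. The constants $c,C>0$ may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and $\tilde\Theta$ also hides powers of $\log(1/\varepsilon)$.

## 2. Preliminary

### 2.1. Problem Formulation

Item $i\in\{1,\dots,N\}$ has price $r_i\in[0,1]$ and attraction $v_i\ge0$. The no-purchase option has $r_0=0$ and $v_0=1$. An assortment $S$, with $|S|\le K\le N$, induces the distribution $p_i\propto v_i$ on $S\cup\{0\}$. We write $\mathbb E_S$ for its expectation.

Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex with $f(1)=0$, and let $\delta>0$. In terms of likelihood ratios $\ell$, the robust revenue is
$$R(S)=\min\{\mathbb E_S[\ell r]:\ \ell\ge0,\ \mathbb E_S\ell=1,\ \mathbb E_Sf(\ell)\le\delta\}.$$
TV, KL and $\chi^2$ have $f(t)=|t-1|/2$, $t\log t-t+1$ and $(t-1)^2$. Let $S^\star$ be optimal, with value $z^\star$. An assortment is *$\varepsilon$-optimal* if $R(S)\ge z^\star-\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

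By Jensen's inequality, $R(S)$ depends only on the measure $\mu=\sum_{i\in S}v_i[r_i]$, so we also write $R(\mu)$. Since $f$-divergences are jointly convex, $R$ is convex in the nominal revenue distribution. A convex combination of measures induces a mixture of their revenue distributions. Hence $R$ is quasi-convex in $\mu$.

### 2.2. Call Complexity

A *call* specifies a set $U$ of items and arbitrary real revenues $(\tilde r_i)_{i\in U}$. The solver returns a set
$$S\in\operatorname*{argmax}_{S\subseteq U,\ |S|\le K}\ \frac{\sum_{i\in S}v_i\tilde r_i}{1+\sum_{i\in S}v_i}$$
and *reveals* $v_i$ for $i\in S$.

The algorithm knows $N,K,f,\delta,\varepsilon$ and the prices. It sees $v$ only through calls, and all other computation is free. It must output an $\varepsilon$-optimal assortment however the solver breaks ties. Algorithms 1 and 5 of Zhang et al. (2026) access $v$ in exactly this way.

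Let $Q_f$ be the least worst-case number of calls of a deterministic algorithm. Let $Q_f^{\rm rand}$ be the same for randomized algorithms that succeed with probability at least $2/3$.

A call with $\tilde r\equiv1$ reveals the $K$ largest positive attractions in $U$, or all of them if there are fewer. Splitting the items into blocks of size $K$ therefore gives
$$Q_f\le\lceil N/K\rceil.\tag{1}$$

## 3. Call-Optimal Algorithms for DRAO

In this section $\delta\le1/2$ and all constants are universal. Each algorithm outputs the returned assortment with the largest robust revenue.

### 3.1. DRAO under TV Ambiguity Set

Lemma 3.1 of Zhang et al. (2026) gives
$$R(S)=\max_{0\le\alpha\le1}\ \mathbb E_S\min\{\alpha,r\}-\delta\alpha .\tag{2}$$

**Algorithm Design.** Call the solver with revenues $\min\{\alpha,r_i\}$ for $\alpha=\min\{1,j\varepsilon/\delta\}$, $1\le j\le\lceil\delta/\varepsilon\rceil$. Rounding the maximizer in (2) up to this grid loses at most $\varepsilon$, which proves the following.

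**Proposition 3.1.** $Q_{\rm TV}\le\lceil\delta/\varepsilon\rceil$.

### 3.2. DRAO under KL Ambiguity Set

Hu & Hong (2013) show that
$$R(S)=\sup_{\rho>0}G(\rho;S),\qquad G(\rho;S)=-\rho\log\mathbb E_Se^{-r/\rho}-\rho\delta .$$

**Algorithm Design.** A call with revenues $1-e^{-r_i/\rho}$ maximizes $G(\rho;\cdot)$. Put $h=\varepsilon/\delta$. Make this call on the *quadratic grid* $\rho=j^2h/16$, $1\le j\le4+\lceil4\delta^{1/4}/\sqrt\varepsilon\rceil$. If $h<1$, also use the *geometric grid* $\rho=h(1+\sqrt h/2)^j$, $j\ge0$, up to its first point that is at least $1$.

**Proposition 3.2.** $Q_{\rm KL}\lesssim1+\delta^{1/4}/\sqrt\varepsilon+\sqrt{\delta/\varepsilon}\,\log(1+\delta/\varepsilon)$.

### 3.3. DRAO under Chi-square Ambiguity Set

Lemma 1 of Duchi & Namkoong (2021) gives
$$R(S)=\max_{\eta\in\mathbb R}H(\eta;S),\qquad H(\eta;S)=\eta-\sqrt{(1+\delta)\,\mathbb E_S(\eta-r)_+^2}.$$
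Lemma 3.4 of Zhang et al. (2026) omits the positive part. It is needed, because without it the maximum can be negative.

**Algorithm Design.** For $\eta\ge0$, a call with revenues $\eta^2-(\eta-r_i)_+^2$ maximizes $H(\eta;\cdot)$. Start from the nominal optimum and halve the error in stages. A stage begins with an assortment of value $z\ge z^\star-2\varepsilon'$. It sets $\tau=\varepsilon'/(9\delta)$ and calls at $\eta=z+j^2\tau$, $j\ge1$, up to the first point that is at least $z+2/\sqrt\delta$.

**Proposition 3.3.** $Q_{\chi^2}\lesssim1+\delta^{1/4}/\sqrt\varepsilon$.

Propositions 3.2 and 3.3 are proved in Appendix A.

## 4. Lower Bounds for DRAO

### 4.1. Hard Instances

The lower bounds use many single-price assortments that are equally good but lose revenue when mixed.

**Definition 4.1.** An *$\varepsilon$-packing* of size $M$ consists of a number $z$ and measures $\mu_j=w_j[r_j]$, $1\le j\le M$, with $r_j\in[0,1]$, such that for all $j$ and all $i\ne j$,
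$$R(\mu_j)=z,\qquad R(\mu_j/2)<z-\varepsilon,\qquad R\big((\mu_i+\mu_j)/2\big)<z-\varepsilon .$$

### 4.2. Call Complexity Guarantees

**Theorem 4.2** (TV, KL and $\chi^2$). *Let $N\ge K\ge2$ and $0<\delta\le1/2$. Define*
$$M_{\rm TV}=\frac\delta\varepsilon,\qquad M_{\rm KL}=\frac{\delta^{1/4}}{\sqrt\varepsilon}+\sqrt{\frac\delta\varepsilon}\log\Big(1+\frac\delta\varepsilon\Big),\qquad M_{\chi^2}=\frac{\delta^{1/4}}{\sqrt\varepsilon}.$$
*For $D\in\{{\rm TV},{\rm KL},\chi^2\}$, with universal constants,*
$$1+Q_D\asymp\min\{N/K,\ 1+M_D\},\qquad 1+Q_D^{\rm rand}\gtrsim(1+Q_D)/K .$$

**Theorem 4.3** (All divergences). *There are $\lceil1/\varepsilon\rceil$ calls, depending only on the prices and $\varepsilon$, whose revealed items contain an $\varepsilon$-optimal assortment for every $f$ and $\delta$.*

Call $f$ *regular* if it is $C^2$ on $(0,\infty)$ and $f''$ is positive and nonincreasing. Examples are KL, $\chi^2$, squared Hellinger ($f''=t^{-3/2}/2$) and Jensen–Shannon ($f''=1/(2t(1+t))$).

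**Theorem 4.4** (Regular divergences). *Let $f$ be regular, $0<\delta<f(0)$, $N\ge K\ge2$ and $0<\gamma\le1$. With constants depending on $f,\delta,\gamma$:*

1. *$1+Q_f\gtrsim\min\{N/K,\ \varepsilon^{-1/2}\}$.*
2. *If $1/f'(t)-1/f'(\infty)=O((\log t)^{-\gamma})$ as $t\to\infty$, then $Q_f\lesssim\varepsilon^{-1/(1+\gamma)}\log^2(1/\varepsilon)$.*
3. *The generator $f_\gamma$ with $f_\gamma''(t)=(\log(e+t))^{\gamma-1}/t$ satisfies the hypothesis of part 2, and $1+Q_{f_\gamma}\gtrsim\min\{N/K,\ \varepsilon^{-1/(1+\gamma)}\}$.*

Hellinger and Jensen–Shannon satisfy part 2 with $\gamma=1$. The generator $f_1$ is KL.

**Proof Sketch.** Two single-price assortments of equal robust revenue have different worst-case likelihood ratios at the no-purchase option. Mixing them merges the two no-purchase atoms. Strict convexity then frees part of the divergence budget, which the adversary spends to lower the revenue. This yields the packings for regular $f$. For TV, the loss comes from the kink in (2).

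We then split each member of a packing into $K$ clones and hide one complete set of clones among half-complete sets. A greedy description of the solver shows that it can be forced to rule out only three sets per call on average, whatever revenues it receives. Appendix B gives these arguments. Appendix C proves the upper bounds in Theorems 4.3 and 4.4.

**Interpretation of Bounds.** Letting $\varepsilon\to0$ shows that exact optimization takes $\Theta(N/K)$ calls for each of the three divergences. For $\chi^2$ with $\delta$ fixed and $N\ge K/\sqrt\varepsilon$, every correct deterministic reduction makes $\Omega(\varepsilon^{-1/2})$ calls. So golden-section search cannot be repaired at a comparable cost.

**Scope.** The theorems count calls and do not bound the running time of algorithms that read $v$ directly. The hard instances contain zero attractions, as do the pessimistic models that Zhang et al. (2026) pass to their algorithms. The packings for TV, for $\chi^2$ and for the first KL term have $w_j=O(1)$. Those for the KL logarithm and for part 3 use attractions exponential in a power of $1/\varepsilon$. We do not determine the exact dependence of $Q^{\rm rand}$ on $K$.

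## References

- Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R. Approximating extent measures of points. *J. ACM*, 2004.
- Ben-Tal, A., Hazan, E., Koren, T., and Mannor, S. Oracle-based robust optimization via online learning. *Oper. Res.*, 2015.
- Bertsimas, D. and Sim, M. Robust discrete optimization and network flows. *Math. Program.*, 2003.
- Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Hu, Z. and Hong, L. J. Kullback–Leibler divergence constrained distributionally robust optimization. Optimization Online, 2013.
- Jin, Q., Long, D. Z., Sun, Y., and Hu, B. Distributionally robust discrete choice model and assortment optimization. SSRN, 2022.
- Kaibel, V. and Weltge, S. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.*, 2015.
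- Kalyanasundaram, B. and Schnitger, G. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- Lu, M., Han, Y., Zhong, H., Zhou, Z., and Blanchet, J. Robust assortment optimization from observational data. arXiv:2602.10696, 2026.
- Nikolova, E. Approximation algorithms for reliable stochastic combinatorial optimization. *APPROX*, 2010.
- Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. B. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Oper. Res.*, 2010.
- Shapiro, A. Distributionally robust stochastic programming. *SIAM J. Optim.*, 2017.
- Zhang, Y., Han, Y., and Zhou, Z. Efficient distributionally robust assortment optimization in MNL bandits. *ICML*, 2026.

## A. Proof of Results in Algorithm Design

In both proofs it suffices to find a grid point at which the dual function of $S^\star$ is nearly maximal.

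### A.1. Proof of Results under KL Ambiguity Set

***Proof of Proposition 3.2.*** Write $G=G(\cdot\,;S^\star)$. Let $q\propto p\,e^{-r/\rho}$ and $X=\log(q/p)$, so that $X\le1/\rho$. Differentiation gives
$$G'(\rho)={\rm KL}(q\|p)-\delta,\qquad G''(\rho)=-\operatorname{Var}_q(X)/\rho .$$
Extend $G$ continuously to $0$ and let $\rho^\star$ maximize it. The derivative of ${\rm KL}(q\|p)$ in $s=1/\rho$ is $s\operatorname{Var}_q(r)\le s/4$. Hence ${\rm KL}(q\|p)\le1/(8\rho^2)$ and $\rho^\star\le1/\sqrt\delta$.

For all real $x$ we have $x^2\le(2+x_+)(x-1+e^{-x})$. For $x\le0$ this is Taylor's inequality, and for $x\ge0$ it is equivalent to $\tanh(x/2)\le x/2$. Taking expectations gives $\mathbb E_qX^2\le(2+1/\rho)\,{\rm KL}(q\|p)$.

For $\rho\ge\rho^\star$ we have ${\rm KL}(q\|p)\le\delta$, so $|G''(\rho)|\le\delta(2\rho+1)/\rho^2$. Also $G'\ge-\delta$. Therefore
$$z^\star-G(\rho)\le\delta\min\Big\{\rho-\rho^\star,\ \frac{(2\rho^\star+1)(\rho-\rho^\star)^2}{2\rho^{\star2}}\Big\},$$
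where the second term is used only if $\rho^\star>0$. There are three cases.

- If $\rho^\star\le h$, take $\rho=h$, which lies on the quadratic grid.
- If $h<\rho^\star\le1$, the geometric grid has a point with $0\le\rho-\rho^\star\le\rho^\star\sqrt h/2$.
- If $\rho^\star>\max\{h,1\}$, the quadratic grid has a point with $0\le\rho-\rho^\star\le\frac12\sqrt{\rho^\star h}+\frac h{16}\le\frac9{16}\sqrt{\rho^\star h}$.

In each case the loss is at most $\delta h=\varepsilon$. Counting grid points gives the bound. $\square$

### A.2. Proof of Results under Chi-square Ambiguity Set

***Proof of Proposition 3.3.*** Assume $z^\star>0$, since otherwise every assortment is optimal. By Cauchy–Schwarz, $R(S)\ge\mathbb E_Sr-\sqrt\delta/2$. So the nominal optimum is $\sqrt\delta/2$-optimal.

Let $\eta^\star$ maximize $H(\cdot\,;S^\star)$. Put $m(\eta)=(1+\delta)\mathbb E_{S^\star}(\eta-r)_+^2$ and $u=\sqrt{m(\eta^\star)}=\eta^\star-z^\star$. Then $u>0$, because $\eta^\star>0$ and $p_0>0$.

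Stationarity gives $m'(\eta^\star)=2u$. Thus $(\eta^\star-r)_+$ has mean $u/(1+\delta)$ and variance $\delta u^2/(1+\delta)^2$. This variance is at most $1/4$, so $u\le1/\sqrt\delta$ and the grid reaches $\eta^\star$.

The derivative $m'$ is $2(1+\delta)$-Lipschitz. For $d\ge0$ this gives $m(\eta^\star+d)\le(u+d)^2+\delta d^2$, and hence
$$z^\star-H(\eta^\star+d;S^\star)\le\frac{\delta d^2}{2(u+d)} .$$
Since $0<\eta^\star-z\le u+2\varepsilon'$, the first grid point at or above $\eta^\star$ has $d\le d_1+d_2$, where $d_1=2\sqrt{\tau u}$ and $d_2=2\sqrt{2\tau\varepsilon'}+\tau$. By monotonicity and Cauchy–Schwarz,
$$\frac{d^2}{u+d}\le\frac{(d_1+d_2)^2}{u+d_2}\le\frac{d_1^2}u+d_2=5\tau+2\sqrt{2\tau\varepsilon'}.$$
The loss is therefore at most $(5/18+\sqrt{2\delta}/3)\,\varepsilon'\le\varepsilon'$.

A stage with $\varepsilon'\le\sqrt\delta/4$ makes $O(\delta^{1/4}/\sqrt{\varepsilon'})$ calls. These counts form a geometric series. $\square$

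## B. Proof of Lower Bounds

### B.1. From Packings to Calls

**Lemma B.1.** *Fix a call and start from $A=\emptyset$. Let the index $\tau_i$ be the nominal value of $A$ together with $K-|A|$ copies of item $i$. While $|A|<K$ and $U\setminus A$ has an item of positive attraction, add such an item of largest index, breaking ties by label. One of the sets $A$ produced is an optimal answer.*

*Proof.* Let $t$ be the optimal nominal value, and give item $i$ the score $s_i=v_i(\tilde r_i-t)$. A multiset has value above, equal to or below $t$ according as its total score is above, equal to or below $t$.

Suppose $A$ is not optimal but lies in an optimal set $O$ of items with positive attraction. Put $n=K-|A|$ and $T=t-\sum_As_i=\sum_{O\setminus A}s_i>0$. Note that $\tau_i\ge t$ if and only if $s_i\ge T/n$.

Some item of $O\setminus A$ has $s_i\ge T/n$, so the chosen item $j$ has $s_j\ge T/n$ as well. If $j\notin O$, then $|O|=K$, since otherwise adding $j$ would improve $O$. In that case some item of $O\setminus A$ has score at most $T/n$, and replacing it by $j$ keeps $O$ optimal. So $A\cup\{j\}$ lies in an optimal set, and the claim follows by induction. $\square$

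**Lemma B.2.** *If $K\ge2$ and there is an $\varepsilon$-packing of size $M\le N/K$, then $Q_f\ge(M-1)/3$ and $Q_f^{\rm rand}\ge(2M-3)/(9K)$.*

*Proof.* For each *type* $j\le M$, create $K$ clones of price $r_j$. A clone is either *present*, with attraction $w_j/K$, or *absent*, with attraction $0$. Any remaining items have attraction $0$.

Suppose an assortment has at most $K/2$ present clones of each type. Its measure is $\sum_jy_j\mu_j$ with $y\in[0,\frac12]^M$ and $\sum_jy_j\le1$. The vertices of this polytope are $0$, $e_j/2$ and $(e_i+e_j)/2$. By quasi-convexity, its robust revenue is below $z-\varepsilon$.

Now let type $J$ be completely present, and let every other type have at most $K/2$ present clones. Then $z^\star\ge z$, so a correct output must contain more than $K/2$ clones of $J$. We say that such an output *names* $J$. An output names at most one type.

Let the solver follow Lemma B.1 and return the first optimal set produced. Each greedy step is a *scan*: order the clones in $U\setminus A$ by the index they would have if present, and probe them until a present one is found. The answer depends only on the probed clones. In $T$ calls, at most $KT$ probes find a present clone.

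**Deterministic algorithms.** In each type, declare the first $\lfloor K/2\rfloor$ distinct probed clones present and all later ones absent. A type with a clone declared absent has at least $K/3$ clones declared present. So there are at most $3T$ such types.

If $M\ge3T+2$, some type has no clone declared absent and is not named by the output. Make this type completely present, and make all other unprobed clones absent. This instance is consistent with every answer, and the output is wrong on it.

**Randomized algorithms.** Fix the algorithm's coins. In each type independently, make a uniformly random set of $\lfloor K/2\rfloor$ clones present. The first probe of a type succeeds with conditional probability at least $1/3$. So the expected number of probed types is at most $3KT$.

Now complete an independent, uniformly random type $J$. The run is unchanged unless $J$ was probed. The algorithm can therefore succeed only if the original run probed or named $J$. This has probability at most $(3KT+1)/M$, which must be at least $2/3$. $\square$

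### B.2. Packing under TV Ambiguity Set

**Lemma B.3.** *For TV with $\delta\le1/2$, there is an $\varepsilon$-packing of every size $M<\delta/(40\varepsilon)$.*

*Proof.* Put $z=1/8$, $r_j=\frac12+\frac j{2M}$, $P_j=\delta+z/r_j\le3/4$ and $w_j=P_j/(1-P_j)\le3$. The dual function (2) of $\mu_j$ satisfies
$$P_j\min\{\alpha,r_j\}-\delta\alpha\le z-\tfrac\delta4|\alpha-r_j|,$$
with equality at $\alpha=r_j$. So $R(\mu_j)=z$.

The revenue distribution of $(\mu_i+\mu_j)/2$ is a mixture of those of $\mu_i$ and $\mu_j$, with both weights at least $1/5$. By (2), its robust revenue is at most $z-\delta|r_i-r_j|/20\le z-\delta/(40M)$.

Likewise, $\mu_j/2$ is a mixture that gives weight at least $1/5$ to the empty assortment. Hence $R(\mu_j/2)\le z-1/40$. $\square$

### B.3. Packings under Regular Divergences

Here $f$ is regular and $0<\delta\le\delta_0<f(0)$. Constants depend only on $f$ and $\delta_0$. Since $f\ge0$, we have $f'(1)=0$. Let $\xi_0>1$ solve $f(\xi_0)=2\delta$, so that $\xi_0-1\asymp\sqrt\delta$. By convexity,
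$$f'(\xi)\ge\frac{f(\xi)}{\xi-1}\ge c\sqrt\delta\qquad(\xi\ge\xi_0).\tag{3}$$

**Lemma B.4.** *There are $z>0$ and single-price measures $\nu_\xi$, $\xi\ge\xi_0$, with $R(\nu_\xi)=z$ and the following property. Put $\nu_1=0$. For $\xi'\ge\xi_0$ and $\xi\in\{1\}\cup[\xi_0,\xi')$,*
$$z-R\Big(\frac{\nu_\xi+\nu_{\xi'}}2\Big)\ \ge\ c\,\delta\,\frac{f''(\xi')\,(\xi'-\xi)^2}{f(\xi')f'(\xi')}.\tag{4}$$

*Proof.* **Construction.** For $\xi\ge\xi_0$, put $\sigma=(f(\xi)-\delta)/(\xi-1)>0$. Let $b\in(0,1)$ solve $\sigma b+f(1-b)=\delta$. Put $\beta=1-b$ and $w=(\xi-1)/b$. Then
$$\xi+w\beta=1+w,\qquad f(\xi)+wf(\beta)=(1+w)\delta.\tag{5}$$
So for one item of attraction $w$, the worst-case ratios are $\xi$ on no purchase and $\beta$ on purchase.

Since $f(\beta)\le\delta\le\delta_0<f(0)$, we have $\beta\ge\beta_0$ for a constant $\beta_0>0$. It follows that $b\le C\sqrt\delta$ and $f(\beta)\le Cb\sqrt\delta$. Thus $\sigma b\le\delta\le b(\sigma+C\sqrt\delta)$. With (3), this gives
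$$1\le w\le Cf(\xi)/\delta .\tag{6}$$
Set $z=\beta_0/2$, $r=z(1+w)/(w\beta)\le1$ and $\nu_\xi=w[r]$. Then $R(\nu_\xi)=z$. For $\xi=1$, put $w=0$ and $\beta=1$.

**Merging.** The mixed measure has weights $1,\ w/2,\ w'/2$ on no purchase and the two items. Let $Z$ be their sum, and assign them the ratios $\bar\xi=(\xi+\xi')/2,\ \beta,\ \beta'$. By (5), these ratios have mean one, revenue at most $z$ and divergence at most $\delta-J/Z$, where
$$J=\frac{f(\xi)+f(\xi')}2-f(\bar\xi)\ge\frac{f''(\xi')(\xi'-\xi)^2}8 .$$

**Spending the slack.** Put $m=(w\beta+w'\beta')/2$, so that $m\le Cf(\xi')/\delta$ by (6). For a small constant $c_1$, let
$$t=c_1\delta\,\frac{f''(\xi')(\xi'-\xi)^2}{f(\xi')f'(\xi')} .$$
Since $f''$ is nonincreasing, $f''(\xi')(\xi'-\xi)\le f'(\xi')$. Hence $t\le c_1\delta(\xi'-\xi)/f(\xi')$. By (3) and the bound on $m$, a small enough $c_1$ ensures $t\le\min\{1/2,\sqrt\delta\}$ and $\bar\xi+tm\le\xi'$.

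Replace the ratios by $\bar\xi+tm,\ (1-t)\beta,\ (1-t)\beta'$. Their mean is still one, and the revenue is at most $(1-t)z$. At the last two ratios, $|f'|\le C\sqrt\delta$. So $Z$ times the divergence increases by at most
$$tm\big(f'(\xi')+C\sqrt\delta\big)\le Ctmf'(\xi')\le Cc_1f''(\xi')(\xi'-\xi)^2 .$$
This is at most $J$ for small $c_1$. The new ratios are therefore feasible, which proves (4). $\square$

The right side of (4) decreases in $\xi$. So an increasing sequence $\xi_{(0)},\dots,\xi_{(M)}$ in $[\xi_0,\infty)$ yields a packing $\nu_{\xi_{(1)}},\dots,\nu_{\xi_{(M)}}$ as soon as the bound exceeds $\varepsilon$ for consecutive terms.

**Lemma B.5.** *There are $\varepsilon$-packings of the following sizes.*

1. *$\lfloor c\,\delta^{1/4}/\sqrt\varepsilon\rfloor$ for every regular $f$.*
2. *$\lfloor c\,(\delta/\varepsilon)^{1/(1+\gamma)}\rfloor$ for $f_\gamma$, if $\delta/\varepsilon\ge C$.*
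3. *$\lfloor c\sqrt{\delta/\varepsilon}\,\log(\delta/\varepsilon)\rfloor$ for KL, if $\delta/\varepsilon\ge C$.*

*Proof.* For part 1, take $\xi_{(j)}=1+(\xi_0-1)(1+j/M)$. At these points $f\lesssim\delta$, $f'\lesssim\sqrt\delta$ and $f''\gtrsim1$. So the bound (4) is at least $c\sqrt\delta/M^2$.

For $f_\gamma$ and $t\ge e$, integration gives $f_\gamma'(t)\asymp(\log t)^\gamma$ and $f_\gamma(t)\asymp t(\log t)^\gamma$. Fix a constant $u_0\ge1$ with $f_\gamma(e^{u_0})\ge2\delta_0$. Take $\xi_{(j)}=e^{u_j}$ with $0<u_j-u_{j-1}\le1$. Then the bound (4) is at least
$$c\,\delta\,(u_j-u_{j-1})^2/u_j^{1+\gamma}.$$
Part 2 follows with $u_j=u_0+j$.

For part 3 we have $\gamma=1$. Take $u_j=u_0(1+h)^j$ with $h=C\sqrt{\varepsilon/\delta}$, for as long as $u_j\le1/h$. The bound is at least $c\delta h^2>\varepsilon$. The number of steps is at least $\lfloor h^{-1}\log(1/(u_0h))\rfloor$. $\square$

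***Proof of Theorem 4.2 and of Theorem 4.4, parts 1 and 3.*** Any sublist of a packing is a packing. Apply Lemma B.2 to the packings of Lemmas B.3 and B.5, truncated to size $\lfloor N/K\rfloor$.

For KL and $\chi^2$ we have $f(0)=1$ and take $\delta_0=1/2$, so the constants are universal. For KL, use the larger of packings 1 and 3. If $\delta/\varepsilon<C$, the second term of $M_{\rm KL}$ is $O(1)$ and packing 1 suffices.

The upper bounds in Theorem 4.2 are (1) and Propositions 3.1–3.3. Finally, $f_\gamma'(t)\asymp(\log t)^\gamma$ verifies the hypothesis of Theorem 4.4, part 2. $\square$

## C. Proof of Upper Bounds for General Divergences

### C.1. An Exchange Lemma

We use the general dual formula (Shapiro, 2017; Duchi & Namkoong, 2021, Proposition 1). For arbitrary real revenues,
$$R(S)=\max_{\eta\in\mathbb R,\ \lambda\ge0}\mathbb E_S\,\psi_{\eta,\lambda}(r),\qquad \psi_{\eta,\lambda}(r)=\inf_{\ell\ge0}\{\ell r+\eta(1-\ell)+\lambda(f(\ell)-\delta)\}.$$
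Fix a maximizer $(\eta,\lambda)$ for $S^\star$ and write $\psi=\psi_{\eta,\lambda}$. This function is concave and nondecreasing. It is finite on $[0,\infty)$, because $p_0>0$. Define
$$g(r)=\psi(r+\varepsilon)-z^\star,\qquad s_i=v_i(\psi(r_i)-z^\star)\le v_i\,g(r_i).$$

**Lemma C.1.** *Let $\kappa\ge0$. Suppose each $i\in S^\star$ with $s_i>0$ satisfies one of the following:*

- *(a) $i$ is revealed;*
- *(b) $s_i\le\kappa/K$;*
- *(c) there are $K$ revealed items $j$ with $v_j(g(r_j)+\kappa)\ge s_i$.*

*Then some assortment of revealed items is $(\varepsilon+\kappa)$-optimal.*

*Proof.* Keep the items of kind (a). Replace each other item of kind (c) by a substitute not yet used, and drop the rest. Call the result $S$.

The positive $s_i$ sum to at least $z^\star-\psi(0)\ge-g(0)$. Hence $g(0)+\kappa+\sum_{j\in S}v_j(g(r_j)+\kappa)\ge0$. This says $\mathbb E_S\psi(r+\varepsilon)\ge z^\star-\kappa$. By the dual formula with all revenues shifted by $\varepsilon$, the left side is at most $R(S)+\varepsilon$. $\square$

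***Proof of Theorem 4.3.*** Split $[0,1]$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Call with $\tilde r\equiv1$ on the items priced in each interval. If $s_i>0$ and $i$ is not revealed, then $K$ revealed items have $v_j\ge v_i$ and $r_j+\varepsilon\ge r_i$. Apply Lemma C.1 with $\kappa=0$. $\square$

### C.2. Auxiliary Lemmas

From now on, assume the hypotheses of Theorem 4.4, part 2, and assume $z^\star>0$. Constants depend on $f,\delta,\gamma$.

**Lemma C.2.** *The derivative $\psi'$ is convex. There is $r^\circ\in(0,1)$ with $\psi(r^\circ)=z^\star$ and $\psi'(r^\circ)\le C$. For every $x>0$,*
$$\psi(r^\circ+4x)-z^\star\ge2\big(\psi(r^\circ+x)-z^\star\big)\qquad\text{or}\qquad|r^\circ-z^\star|\le Cx .\tag{7}$$

*Proof.* If $\lambda=0$, finiteness of $\psi(0)$ forces $\eta\le0$. Then $\psi\le0$, which contradicts $z^\star>0$. So $\lambda>0$.

The minimizer defining $\psi(r)$ is $\ell(r)=(f')^{-1}((\eta-r)/\lambda)$, read as $0$ below the range of $f'$. By strong duality, $\ell(r)$ is the worst-case ratio for $S^\star$. In particular $\ell(0)$ is finite. We have $\psi'=\ell$, which is convex because $f'$ is concave and increasing.

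Since $\psi(0)\le-\lambda\delta$ and $\mathbb E_{S^\star}\psi=z^\star$, the point $r^\circ$ exists. Put $\ell^\circ=\ell(r^\circ)$ and $\varphi(t)=tf'(t)-f(t)$, with $\varphi(0)=-f(0)$. The function $\varphi$ is continuous and strictly increasing, and $\psi=\eta-\lambda\delta-\lambda\varphi(\ell)$. Hence $\varphi(\ell^\circ)=\mathbb E_{S^\star}\varphi(\ell)$. We deduce that $c\le\ell^\circ\le C$.

- Choose $t_0\in(0,1)$ with $f(t_0)>\delta$. Then $\Pr(\ell\le t_0)\le\delta/f(t_0)<1$, so $\mathbb E\varphi(\ell)\ge\varphi(0)+c$.
- Suppose $\varphi$ is bounded. Since $\Pr(\ell\le2)\ge1/2$, we get $\mathbb E\varphi(\ell)\le(\varphi(2)+\varphi(\infty))/2$.
- Suppose $\varphi$ is unbounded. Concavity of $f'$ gives $f(t)\ge(t-1)f'(t)/2$ for $t\ge1$. So $\varphi\le4f$ on $[2,\infty)$, and $\mathbb E\varphi(\ell)\le\varphi(2)+4\delta$.

It follows that
$$|r^\circ-z^\star|=\lambda\,\big|(\ell^\circ-1)f'(\ell^\circ)-f(\ell^\circ)+\delta\big|\le C\lambda .$$
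Also $f'(\ell^\circ)-f'(\ell^\circ/2)\ge c$, so $\ell^\circ/2\le\psi'\le\ell^\circ$ on $[r^\circ,r^\circ+c\lambda]$. The first alternative in (7) holds if $4x\le c\lambda$, and the second holds otherwise. $\square$

**Lemma C.3.** *There is a constant $\bar q>0$ such that $r^\circ\ge z^\star/\bar q$. Moreover, if $k\ge1$ and $K$ items have prices at least $\zeta$ and attractions at least $2^k/K$, then $\zeta\le z^\star/\bar q+Ck^{-\gamma}$.*

*Proof.* Let $q=q(w)=R(w[1])$ be the worst-case purchase probability. It is nondecreasing in $w$ by quasi-convexity, since $q(0)=0$. Let $\bar q$ be its limit. We claim that
$$\bar q>0,\qquad\bar q-q(w)\le C(\log w)^{-\gamma}\quad(w\ge2).\tag{8}$$
Put $P=w/(1+w)$ and $\xi=(1-q)(1+w)\in[1,1+w]$. Then
$$Pf(q/P)+f(\xi)/(1+w)\le\delta,\quad\text{with equality if }q>0.\tag{9}$$

Suppose $f'(\infty)=\infty$. Then $f(t)/t\gtrsim(\log t)^\gamma$ for large $t$. Either $1-q\le w^{-1/2}$, or $\xi\ge\sqrt w$ and (9) gives $1-q\le\delta\xi/f(\xi)\lesssim(\log w)^{-\gamma}$. So (8) holds with $\bar q=1$.

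Suppose instead that $F=f'(\infty)<\infty$. The function $Ft-f(t)$ is nondecreasing and is $O(t(\log t)^{-\gamma})$. Hence
$$F(1-q)-C(\log w)^{-\gamma}\le f(\xi)/(1+w)\le F(1-q).$$
By convexity, $f(q)\le Pf(q/P)+(1-P)f(0)$. With $\theta(q)=f(q)+F(1-q)$, (9) now gives $\theta(q)\le\delta+C(\log w)^{-\gamma}$. Thus $\theta(\bar q)\le\delta<\theta(0)$, so $\bar q>0$. Letting $w\to\infty$ in the equality case of (9) gives $\theta(\bar q)\ge\delta$. Since $\theta'\le-F$ on $(0,1)$, (8) follows.

The dual formula for $w[r^\circ]$ gives $r^\circ q(w)\ge(\psi(0)+wz^\star)/(1+w)$. Letting $w\to\infty$ proves the first assertion. For the second, offering the $K$ items shows that $z^\star\ge\zeta\,q(2^k)\ge\zeta\bar q-Ck^{-\gamma}$. $\square$

**Lemma C.4.** *Let weights $T_i\in[e^{-2},e^5]$ be given on a set $U$. After $O(\log(1/\varepsilon))$ calls, every $i\in U$ with $v_i>0$ is either revealed or has $K$ revealed items $j\in U$ with $v_jT_j\ge(1-\varepsilon)v_iT_i$.*

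*Proof.* Let $t^\circ$ be the largest value of $\sum_Sv_iT_i$ over assortments $S\subseteq U$. A call with $\tilde r\equiv1$ determines $t^\circ$ within a constant factor. If $t^\circ=0$ there is nothing to prove.

Under the revenues $T_i+t$, the optimal value exceeds $t$ by
$$d=\max_S\frac{\sum_Sv_iT_i-t}{1+\sum_Sv_i}.$$
The sign of $d$ compares $t$ with $t^\circ$. So bisection finds $t\in[(1-c\varepsilon)t^\circ,t^\circ]$.

At this $t$, the returned set has $\sum_Sv_i\ge e^{-5}t$. Hence $0\le d\le e^{-2}\varepsilon$ for small $c$. That set maximizes $\sum_Sv_i(T_i-d)$, and $(1-\varepsilon)T_i\le T_i-d\le T_i$. The claim follows. $\square$

### C.3. Proof of Theorem 4.4, Part 2

We describe a stage that takes an estimate $z$ with $|z-z^\star|\le2C_0\varepsilon$ and reveals a $C_0\varepsilon$-optimal assortment. The accuracy of $z$ affects only the number of calls, so $C_0\ge1$ can be fixed first. Start from $z=0$ and $\varepsilon=1/2$, and halve $\varepsilon$ repeatedly. The costs form a geometric series, so it suffices to analyze one stage. Put $n(s)=\lceil s^{-1/(1+\gamma)}\rceil$.

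**Step 1: Anchors.** Let $k$ be an integer with $\lfloor\log_2\varepsilon\rfloor\le k\le n(\varepsilon/4)$. Let $\zeta_k$ be the largest nonnegative multiple of $\varepsilon$ such that $K$ items have price at least $\zeta_k$ and attraction at least $2^k/K$. Put $\zeta_k=-\varepsilon$ if there is none.

Find $\zeta_k$ by bisection, calling with $\tilde r\equiv1$ on sets $\{i:r_i\ge\zeta\}$. If $\zeta_k\ge0$, the call at $\zeta_k$ reveals $K$ such items, which we call *witnesses*. The call at $\zeta_k+\varepsilon$ reveals every item with $Kv_i\ge2^k$ and $r_i\ge\zeta_k+\varepsilon$.

**Step 2: Marking.** Fix a large constant $C_1$. For each dyadic length $s\in[\varepsilon/4,1]$, mark the dyadic subintervals of $[0,1]$ of length $s$ that lie

- within distance $C_1s$ of $z$,
- within distance $C_1s$ of some $\zeta_k$ with $k\le n(s)$, or
- within distance $C_1s\,n(s)$ of $z/\bar q$.

**Step 3: Local tests.** On a marked interval of length $s$, rescale prices to $y\in[0,1]$ and put $h=\sqrt{\varepsilon/s}\le2$. For each $a\in h\mathbb Z\cap[0,5]$, apply Lemma C.4 to the items in the interval with $T=\exp(ay-2y^2)$.

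**Number of calls.** Each length $s$ has $O(n(s)+\log(1/\varepsilon))$ marked intervals. Each of them costs $O(\sqrt{s/\varepsilon}\,\log(1/\varepsilon))$ calls. Since $\gamma\le1$, we have $n(s)\sqrt{s/\varepsilon}\lesssim\varepsilon^{-1/(1+\gamma)}$. Including Step 1, the total is $O(\varepsilon^{-1/(1+\gamma)}\log^2(1/\varepsilon))$.

**Correctness.** We verify Lemma C.1 with $\kappa=C\varepsilon$. Let $i\in S^\star$ be unrevealed with $s_i>0$, so that $r_i>r^\circ$. If $Kv_i<\varepsilon$, then (b) holds because $\psi(r)\le r$. So assume $Kv_i\ge\varepsilon$.

The distance from $r_i$ to the root of $g$ is $x=r_i+\varepsilon-r^\circ\in[\varepsilon,2]$. Let $I\ni r_i$ be a dyadic interval of length $s\in(x/4,x/2]$.

*Case 1: $I$ is not marked.* Suppose $Kv_i\ge2^{n(s)}$. Then Step 1 and Lemma C.3 give
$$z^\star/\bar q\le r_i<\zeta_{n(s)}+\varepsilon\le z^\star/\bar q+Cn(s)^{-\gamma}+\varepsilon .$$
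Since $n(s)^{-\gamma}\le s\,n(s)$, the interval $I$ would be marked.

Hence $2^k\le Kv_i<2^{k+1}$ for some $k<n(s)$, and $r_i<\zeta_k+\varepsilon$ because $i$ is unrevealed. As $I$ is far from $\zeta_k$, we get $\zeta_k\ge r_i+3x$. As $I$ is far from $z$, the second alternative in (7) fails. The first gives $g(\zeta_k)\ge2g(r_i)$. The $K$ witnesses of $\zeta_k$ have attraction at least $v_i/2$, so (c) holds.

*Case 2: $I$ is marked.* A point of $I$ lies at some distance $d\ge s$ to the right of the root of $g$. Concavity of $g$ gives $0\le g'\le g/d$ there. Integrating the tangent line of the nonnegative convex function $g'$ back to the root gives $|g''|\le2g/d^2$ almost everywhere.

In the coordinate $y$, the function $L=\log g$ therefore has $0\le L'\le1$ and $L''\ge-3$. Choose $a$ on the grid within $h$ of $4y_i+L'(y_i)$. For an item $j$ in $I$, put $\Delta=y_j-y_i$. Then
$$L(y_j)-L(y_i)-\log\frac{T_j}{T_i}\ \ge\ -h|\Delta|+\frac{\Delta^2}2\ \ge\ -\frac{h^2}2 .$$
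So the $K$ items supplied by Lemma C.4 satisfy
$$v_i\,g(r_i)\le\frac{e^{h^2/2}}{1-\varepsilon}\,v_j\,g(r_j)\le\Big(1+\frac{C\varepsilon}s\Big)v_j\,g(r_j).$$
Lemma C.2 gives $g(r_j)\le C(x+s)\le5Cs$. The right side is thus at most $v_j(g(r_j)+C\varepsilon)$, and (c) holds.

Lemma C.1 now gives a $C_0\varepsilon$-optimal assortment of revealed items, with $C_0$ independent of $C_1$. $\square$
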